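# Memorization capacity of hyperparameter optimization with one penalty per feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based tuning makes it practical to give every feature its own regularization constant, and the resulting models have been seen to overfit the hold-out set. We ask how many hold-out labels such hyperparameters can fit exactly. For ridge regression with $p$ Gaussian features and $n\ll p$ training samples, the answer is far smaller than $p$. On a fixed box of log-penalties it is an explicit multiple of $n$. Every stationary point in the box is asymptotically optimal, so the HOAG algorithm reaches this capacity from any initialization. Without the box there is a sharp threshold at $(3np^2/\pi^2)^{1/3}$ labels, and one convex program attains it. Above the threshold we determine the optimal hold-out loss and the risk of the tuned model. For logistic regression, in contrast, the threshold is $p$.

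## 1 Introduction

Regularization constants are usually chosen by minimizing a loss on held-out data. Methods that differentiate this loss, such as HOAG (Pedregosa, 2016), can tune as many constants as there are model parameters (Maclaurin et al., 2015). The last experiment of Pedregosa (2016) does this with 1440 penalties. The hold-out loss goes down while the loss on a third split goes up. The author diagnoses overfitting and suggests two remedies: constraining the hyperparameters, or using fewer of them.

For a model, the classical way to quantify overfitting is to count the labels it can memorize (Cover, 1965). We ask the same question about the tuning procedure. *How many hold-out labels can $p$ penalties memorize, and how does this depend on their domain?*

Counting parameters suggests an answer of order $p$. However, penalties act only through the solution of the training problem, and we show that this changes the order of the answer. Our contributions are the following:

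- On the box $[-B,B]^p$, we compute the hold-out loss at every stationary point, and hence the loss that HOAG reaches. The capacity is $\tau_B^2n$ for an explicit $\tau_B$ that does not depend on $p$.
- On the whole space, we prove a sharp threshold at $(3np^2/\pi^2)^{1/3}$ for diffuse signals. This order holds for any signal as long as noise makes up a constant share of the label variance.
- Above the threshold, we find the exact cost of overfitting. It decays like $m^{-3/4}$ in the number $m$ of hold-out samples.
- With the logistic loss and random labels, we show that the threshold is $p$.

**Notation.** The Euclidean and operator norms are written $\|\cdot\|$, and $t_+=\max(t,0)$. An event holds with high probability (w.h.p.) if its probability tends to one. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. The constant $C$ may change from line to line.

### 1.1 Problem setting

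The training set is $(A,b)$ with $A\in\mathbb R^{n\times p}$, and the hold-out set is $(A',b')$ with $A'\in\mathbb R^{m\times p}$. We write $a_j$ and $a'_j$ for the *columns* of $A$ and $A'$. The problem is

$$
\min_{\lambda\in\mathcal D}\ f(\lambda)=\frac1m\|A'X(\lambda)-b'\|^2,\qquad
X(\lambda)=\arg\min_x\ \|Ax-b\|^2+\sum_{j=1}^pe^{\lambda_j}x_j^2 . \tag{1}
$$

The domain $\mathcal D$ is either $[-B,B]^p$ or $\mathbb R^p$. We say that $\lambda$ *memorizes* the hold-out set if $f(\lambda)=0$.

On a box, HOAG performs projected gradient descent on $f$ with step $1/L$, where $L$ is a Lipschitz constant of $\nabla f$. It uses gradients computed to tolerances $\varepsilon_k$. If $\sum_k\varepsilon_k<\infty$, the gradient mapping tends to zero (Pedregosa, 2016, Theorem 2, as corrected in 2022). Every accumulation point is then *stationary*: $\partial_jf(\lambda)>0$ implies $\lambda_j=-B$, and $\partial_jf(\lambda)<0$ implies $\lambda_j=B$.

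## 2 Tuning with frozen signs

Let $r=b-AX$ be the training residual and $u=r/\|r\|$. The inner problem is characterized by

$$
e^{\lambda_j}X_j=a_j^Tr\qquad(j=1,\dots,p). \tag{2}
$$

Thus $X_j$ has the sign of $a_j^Tu$, and every choice of penalties obeys the budget

$$
\sum_j|a_j^Tu|\,|X_j|=u^TAX=u^Tb-\|r\|\le\|b\| . \tag{3}
$$

A rough calculation shows where the exponents come from. Fitting $m$ labels takes about $m$ coefficients of size $m^{-1/2}$. The $m$ cheapest features in (3) have $|a_j^Tu|\approx m/p$. The total cost $m^{3/2}/p$ must stay below $\sqrt n$, which gives $m\lesssim n^{1/3}p^{2/3}$.

Problem (1) is not convex, because the signs of $X$ can change. We will show that on $\mathbb R^p$ nothing is lost asymptotically by keeping the signs found at $\lambda=0$, the starting point of HOAG.

> **Algorithm 1 (frozen signs).**
>
> (i) Compute $x^0=X(0)$.
>
> (ii) Find a minimizer $\hat x$ of $\|A'x-b'\|^2$ over
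> $$\mathcal K=\Big\{\big(1-\tfrac1p\big)z+\tfrac1px^0\ :\ Az=b,\ \ z_jx^0_j\ge0\text{ for all }j\Big\}.$$
>
> (iii) Return $\hat\lambda_j=\log\big(x_j^0/(p\,\hat x_j)\big)$.

Suppose that $x^0$ has no zero entry. Then $\mathcal K$ is a compact polytope, since $\sum_j|z_j||x_j^0|=b^T(b-Ax^0)$. Each $\hat x_j$ is nonzero and has the sign of $x_j^0$. Moreover $A^T(b-A\hat x)=x^0/p$, so (2) gives $X(\hat\lambda)=\hat x$. In the setting below, $x^0$ has no zero entry almost surely and $\mathcal K$ is nonempty w.h.p.

### 2.1 Related work

**Reachable models.** The description of feature-wise ridge solutions by sign conditions goes back to Chamberlain and Leamer (1976). The closest recent work is Červinka (2026). It extends the description to general losses, studies local minimizers, and points to the sign conditions as the reason for overfitting. It also uses the convexity of the least-squares problem for fixed signs, which underlies Algorithm 1. These results are structural. We determine how much data the reachable models can fit, and which sign pattern does it.

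**Overfitting of hyperparameters.** Lorraine et al. (2020) showed experimentally that per-parameter weight decay can fit a small hold-out set perfectly. The oracle inequalities of Feng and Simon (2019) have a remainder that grows with the number of hyperparameters divided by $m$, so they are uninformative for $m\le p$. The stability bounds of Bao et al. (2021) deteriorate with the number of iterations. Our results apply to fully optimized hyperparameters, remain sharp for $m\ll p$, and include matching lower bounds.

**Landscape.** Even one ridge penalty can produce several local minima of a cross-validation loss (Stephenson et al., 2021). The existing guarantee for HOAG is stationarity. Theorem 1 strengthens it to asymptotic global optimality in our setting.

**Techniques.** We use Gordon's (1988) comparison inequality and its converse for convex problems (Stojnic, 2013; Thrampoulidis et al., 2015). Koehler et al. (2021) used the same inequality for bounds of the type in Theorem 3. The logistic result reduces to the known capacity of a perceptron with fixed signs (Amit et al., 1989), which we compute with Wendel's (1962) formula.

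## 3 Analysis

We consider sequences of problems under the following assumptions:

- **(A1) Gaussian features.** The entries of $A$ and $A'$ are independent standard normal variables, $n,m\to\infty$, and $p/n\to\infty$.
- **(A2) Linear labels.** We have $b=A\mu+\sigma\epsilon$ and $b'=A'\mu+\sigma\epsilon'$, with independent standard normal noise. Here $\mu$ is deterministic, $\sigma>0$, and $\|\mu\|^2+\sigma^2=1$.
- **(A3) Diffuse signal.** $m\|\mu\|_\infty^2\to0$.

Under (A2), the expected loss on a fresh sample is the *risk* $R(\lambda)=\|X(\lambda)-\mu\|^2+\sigma^2$. The zero predictor has risk 1. Assumption (A3) covers random labels, and also evenly spread signals when $m\ll p$. Each theorem states which assumptions it uses, and all proofs are in Appendix A.

We start with the box. Let $\tau_B>0$ be the unique solution of

$$
\pi\tau=(e^{2B}-1)(1-\tau\operatorname{arccot}\tau).
$$

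For $B=1,2,3$ this gives $\tau_B^2\approx0.47,\ 2.8,\ 11.8$. For large $B$, $\tau_B^2\sim(e^{2B}/3\pi)^{2/3}$.

**Theorem 1 (Stationary points on a box).** *Assume (A1), and let $B\ge B_0$ for a fixed $B_0>0$. Put $d=n+m$, and suppose that $p/d\to\infty$ and*

$$
\eta:=e^{2B}\sqrt{d/p}\,\log(p/d)\to0 .
$$

*There is $C=C(B_0)$ such that, w.h.p., for all nonzero $b,b'$, every stationary point of $f$ on $[-B,B]^p$ satisfies*

$$
\big(\|b'\|-(1+C\eta)\tau_B\|b\|\big)_+\ \le\ \sqrt{mf(\lambda)}\ \le\ \big(\|b'\|-(1-C\eta)\tau_B\|b\|\big)_+ .
$$

The global minimizer is one of these points. Under (A2), HOAG therefore reaches the asymptotically optimal loss

$$
\big(1-\tau_B\sqrt{n/m}\big)_+^2+o(1)
$$

from any initialization. If $\limsup m/(\tau_B^2n)<1$, then w.h.p. $f(\lambda_k)\to0$ exactly. None of this decrease carries over to new data: the proof also shows that $R(\lambda)=1+o(1)$ throughout the box.

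Our main result concerns the unbounded domain, where memorization goes further and increases the risk. Define

$$
m_\star=\Big(\frac{3np^2}{\pi^2}\Big)^{1/3},\qquad \alpha=\frac m{m_\star}.
$$

**Theorem 2 (Sharp threshold).** *Assume (A1)–(A3), and let $\mathcal D=\mathbb R^p$.*

*(i) If $\limsup\alpha<1$, then w.h.p. the output of Algorithm 1 memorizes the hold-out set.*

*(ii) Suppose that $\liminf\alpha>1$ and $m=o(p^2/n)$. Let $\rho\in(0,2)$ be the unique positive solution of*

$$
27\alpha^3\rho^4=16(1+\rho)^3 . \tag{4}
$$

*Then*

$$
\inf_\lambda f(\lambda)=\frac{(2-\rho)^2}{4(1+\rho)}+o(\rho),
$$

*and Algorithm 1 attains this value up to $o(\rho)$. Every data-dependent $\lambda$ with $f(\lambda)\le\inf f+o(\rho)$ has*

$$
R(\lambda)=1+\rho+o(\rho),
$$

*whereas $\inf_\lambda R(\lambda)=1+o(\rho)$.*

Evaluating these formulas gives:

| $m/m_\star$ | $\downarrow1$ | 2 | 5 | 10 | 100 |
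|---|---|---|---|---|---|
| optimal hold-out loss | 0 | 0.19 | 0.53 | 0.71 | 0.95 |
| risk of the tuned model | 3 | 1.82 | 1.32 | 1.18 | 1.03 |

At the threshold, the tuned model looks perfect and is three times worse than predicting zero. For large $\alpha$, the excess risk is $\rho\sim2(3\alpha)^{-3/4}$. This has order $(np^2/m^3)^{1/4}$, which is $o(p/m)$ throughout the stated range.

The order of the threshold does not depend on (A3).

**Theorem 3 (Arbitrary signal).** *Assume (A1) and (A2). If $m\le m_\star/2$, then w.h.p. Algorithm 1 memorizes the hold-out set. For any $m$, uniformly over $\lambda\in\mathbb R^p$,*

$$
\sqrt{\frac{f(\lambda)}{R(\lambda)}}\ \ge\ 1-(1+o(1))\sqrt{\frac{m_\star}{(1-\|\mu\|)\,m}} .
$$

Suppose that $\sigma$ is bounded away from zero and $m\gg m_\star$. Then any $\lambda$ with $f(\lambda)\le(1+o(1))\inf f$ has risk $(1+o(1))\inf R$. To see this, compare it with a near-minimizer of $R$, which depends only on the training set and so has $f/R\to1$. Hence $p$ hyperparameters can be tuned consistently on far fewer than $p$ samples.

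Finally, replace both squared losses in (1) by logistic losses. With $\psi(t)=\log(1+e^{-t})$, the training loss becomes $\sum_i\psi(b_i(Ax)_i)$, and $f=\frac1m\sum_i\psi(b_i'(A'X)_i)$. Training margins can now grow without bound, so the budget (3) is lost.

**Theorem 4 (Logistic loss).** *Assume (A1), with labels in $\{\pm1\}$ independent of the features. Let $\mathcal D=\mathbb R^p$ and $m/p\to\beta<\infty$. If $\beta<1$, then w.h.p. $\inf f=0$. If $\beta>1$, there is $c(\beta)>0$ such that w.h.p. $\inf f\ge c(\beta)$.*

## 4 Discussion and future work

The results quantify the **two remedies** proposed by Pedregosa (2016). On a narrow box the capacity is governed by its width, and grows like $ne^{4B/3}$. Without a box it is governed by the number of penalized features, and grows like $n(p/n)^{2/3}$. The two expressions meet when $e^{2B}$ has order $p/n$. This suggests that a box as wide as $[-12,12]^p$ offers little protection, but we have not proved a formula for the crossover.

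The behavior of **HOAG on wide boxes** remains open. With a suitable growing $B$, Theorem 1 shows that HOAG memorizes any $m=o\big(n^{3/4}p^{1/4}/\sqrt{\log(p/n)}\big)$ labels. We reach the full capacity $m_\star$ only through Algorithm 1.

Our analysis is limited to **isotropic features with $p\gg n$**. It does not cover correlated features or the dimensions of the experiment that prompted the question, where $p<n$.

## References

- Amit, D. J., Campbell, C., and Wong, K. Y. M. The interaction space of neural networks with sign-constrained synapses. *J. Phys. A*, 22, 1989.
- Bao, F., Wu, G., Li, C., Zhu, J., and Zhang, B. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.
- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.
- Červinka, M. Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: optimal value and local minimizers. arXiv:2612.50552, 2026.
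- Chamberlain, G. and Leamer, E. E. Matrix weighted averages and posterior bounds. *J. R. Stat. Soc. B*, 38, 1976.
- Cover, T. M. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 14, 1965.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Feng, J. and Simon, N. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297, 2019.
- Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- Koehler, F., Zhou, L., Sutherland, D. J., and Srebro, N. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*, 2021.
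- Lorraine, J., Vicol, P., and Duvenaud, D. Optimizing millions of hyperparameters by implicit differentiation. *AISTATS*, 2020.
- Maclaurin, D., Duvenaud, D., and Adams, R. P. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.
- Pedregosa, F. Hyperparameter optimization with approximate gradient. *ICML*, 2016. Corrected version: arXiv:1602.02355, 2022.
- Stephenson, W. T., Frangella, Z., Udell, M., and Broderick, T. Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. *NeurIPS*, 2021.
- Stojnic, M. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.
- Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- Wendel, J. G. A problem in geometric probability. *Math. Scand.*, 11, 1962.

# Appendix

## A Analysis

### A.1 Uniform averages over the features

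We treat the $p$ features as a sample in a space of much smaller dimension. In this subsection, $\xi,\xi_1,\dots,\xi_p$ are independent standard Gaussian vectors in $\mathbb R^d$, with $d\to\infty$ and $p/d\to\infty$. We write $\ell=\log(p/d)$. By the Gaussian singular value bounds (Davidson and Szarek, 2001, Theorem II.13), w.h.p.

$$
\Big\|\frac1p\sum_j\xi_j\xi_j^T-I\Big\|\le C\sqrt{d/p}. \tag{5}
$$

Call a function $\phi$ *simple* if every set $\{\phi>c\}$ is a Boolean combination of at most six open half-spaces.

**Lemma 1.** *W.h.p., for all $M>0$ and all simple $\phi:\mathbb R^d\to[0,M]$,*

$$
\Big|\sqrt{\textstyle\sum_j\phi(\xi_j)}-\sqrt{p\,\mathbb E\phi(\xi)}\Big|\le C\sqrt{Md\ell}.
$$

*Proof.* Let $P$ and $\hat P$ be the Gaussian and empirical measures. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\mathbb S$, they state that with probability at least $1-2\delta$, every set $E$ in the class satisfies

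$$
|P(E)-\hat P(E)|\le2\sqrt{\max(P(E),\hat P(E))}\ \sqrt{\frac{\log\mathbb S(2p)+\log(4/\delta)}p}.
$$

For Boolean combinations of six half-spaces, Sauer's lemma gives $\log\mathbb S(2p)\le Cd\ell$. Taking $\delta=e^{-d}$, we obtain

$$
\Big|\sqrt{p\hat P(E)}-\sqrt{pP(E)}\Big|\le C\sqrt{d\ell}.
$$

Apply this to $E=\{\phi>c\}$ for $c\in[0,M]$, and use the triangle inequality in $L^2([0,M],dc)$. ∎

Let $\Gamma>1$, and let $\bar u,\zeta\in\mathbb R^d$ be nonzero. Weights $w_j\in[1,\Gamma]$ are *compatible* with $(\bar u,\zeta)$ if $w_j=\Gamma$ whenever $(\xi_j^T\bar u)(\xi_j^T\zeta)>0$, and $w_j=1$ whenever this product is negative. Put

$$
w(\xi)=1+(\Gamma-1)\mathbf 1\{(\xi^T\bar u)(\xi^T\zeta)>0\},\qquad \Sigma=\mathbb E[w(\xi)\xi\xi^T].
$$

**Lemma 2.** *W.h.p., for all $\bar u,\zeta$ and all compatible weights,*

$$
\Big\|\frac1p\sum_jw_j\xi_j\xi_j^T-\Sigma\Big\|\le C\,\Gamma\ell\sqrt{d/p}.
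$$

*Proof.* Fix a unit vector $a$ and let $M=4\ell$. Let $E$ be the set where $(\xi^T\bar u)(\xi^T\zeta)$ is positive, the set where it is nonnegative, or all of $\mathbb R^d$. The function $\min((\xi^Ta)^2,M)\mathbf 1_E$ is simple and has mean at most 1. By Lemma 1, its empirical and true means differ by at most $C\ell\sqrt{d/p}$.

The truncation error $((\xi^Ta)^2-M)_+$ has mean at most $Ce^{-M/4}=Cd/p$. By (5) and the case $E=\mathbb R^d$, its empirical mean is at most $C\ell\sqrt{d/p}$.

Finally, $(w_j-1)/(\Gamma-1)$ lies between the indicators of the first two sets evaluated at $\xi_j$, and these sets differ by a null set. This bounds the quadratic form at $a$, uniformly in $a$. ∎

### A.2 Proof of Theorem 1

Let $\xi_j=(a_j,a_j')$ and $\Gamma=e^{2B}$. We work on the events of (5) and Lemma 2, so the rest of the argument is deterministic. For $\lambda$ in the box, put

$$
T=\operatorname{diag}(e^{-\lambda_j}),\quad w_j=e^{B-\lambda_j}\in[1,\Gamma],\quad S=\frac1p\sum_jw_j\xi_j\xi_j^T,\quad\kappa=\frac{e^B}p\le\eta .
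$$

By (2), $X=TA^Tr$ and $r=(I+ATA^T)^{-1}b\ne0$. With $\bar u=(u,0)$, this gives

$$
(b,\ A'X)=\frac{\|r\|}\kappa\,(S+\kappa I)\bar u . \tag{6}
$$

For independent standard normal variables $s,y$, define

$$
\Theta(\tau)=-\tau+(\Gamma-1)\,\mathbb E\big(s(y-\tau s)\big)_+=-\tau+\frac{\Gamma-1}\pi(1-\tau\operatorname{arccot}\tau).
$$

The second expression follows in polar coordinates, with $\operatorname{arccot}\tau\in(0,\pi)$. The expectation is positive and nonincreasing in $\tau$. Hence $\Theta$ has a single zero $\tau_B$, we have $\tau_B\ge\tau_{B_0}>0$, and $|\Theta(\tau)|\ge|\tau-\tau_B|$.

**Part (i): stationary points with $f>0$.** Define

$$
v=\frac{b'-A'X}{\sqrt{mf}},\qquad \nu=(I+ATA^T)^{-1}ATA'^Tv,\qquad\zeta=(-\nu,v).
$$

Differentiating $X=TA^T(I+ATA^T)^{-1}b$ gives

$$
\partial_jf=2\sqrt{f/m}\;e^{-\lambda_j}\,(a_j^Tr)(\xi_j^T\zeta).
$$

Stationarity therefore says that the weights are compatible with $(\bar u,\zeta)$, so $\|S-\Sigma\|\le C\eta$.

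By the definition of $\nu$, the first block of $S\zeta$ is $\kappa(ATA'^Tv-ATA^T\nu)=\kappa\nu$. The first block of $\Sigma\zeta$ thus has norm at most $C\eta\|\zeta\|$.

Let $\nu^\perp$ be the component of $\nu$ orthogonal to $u$, and put

$$
\omega=\sqrt{1+\|\nu^\perp\|^2},\qquad e=\frac{(-\nu^\perp,v)}\omega,\qquad\tau=\frac{u^T\nu}\omega .
$$

Then $\bar u,e$ are orthonormal and $\zeta=\omega(e-\tau\bar u)$. The function $w$ depends only on $s=\xi^T\bar u$ and $y=\xi^Te$. Consequently

$$
\Sigma(e-\tau\bar u)=\Theta(\tau)\,\bar u+D\,e,\qquad D=\mathbb E[w\,y(y-\tau s)]=\mathbb E[w(y-\tau s)^2]+\tau\Theta(\tau).
$$

The first block of this vector is the orthogonal sum $\Theta(\tau)u-D\nu^\perp/\omega$. Both terms therefore have norm at most $C\eta\sqrt{1+\tau^2}$.

The bound on the first term gives $\tau=\tau_B(1+O(\eta))$. Since $w\ge1$, it also gives $D\ge(1-C\eta)(1+\tau^2)$. The bound on the second term then yields

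$$
\frac{\|\nu^\perp\|}\omega\le\frac{C\eta}{\sqrt{1+\tau^2}},\qquad\omega=1+O(\eta^2).
$$

Let $c=\mathbb E[ws^2]\ge1$. Then $\Sigma\bar u=c\bar u+(c\tau+\Theta(\tau))e$. By the preceding bounds, its two blocks are $c(u+O(\eta))$ and $c\tau_B(v+O(\eta))$. Substituting in (6), with $N=c\|r\|/\kappa$, gives

$$
b=N(u+O(\eta)),\qquad A'X=N\tau_B(v+O(\eta)).
$$

Since $b'=A'X+\sqrt{mf}\,v$, we conclude that $\|b'\|=\sqrt{mf}+(1+O(\eta))\tau_B\|b\|$.

**Part (ii): points with $f=0$.** We must show that $\|b'\|\le(1+C\eta)\tau_B\|b\|$. Take $v=b'/\|b'\|$, $\zeta=(-\tau_Bu,v)$ and $s_j=a_j^Tu$. Over all weights in $[1,\Gamma]$, the sum $\sum_jw_js_j\xi_j^T\zeta$ is largest for compatible weights. Lemma 2 gives

$$
\frac1p\sum_jw_js_j\,(v^Ta_j'-\tau_Bs_j)\le\Theta(\tau_B)+C\eta\tau_B=C\eta\tau_B .
$$

By (5), $\frac1p\sum_jw_js_j^2\ge\frac12$. The vector $X$ is a positive multiple of $(w_js_j)_j$. Together with (3), this yields

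$$
\|b'\|=v^TA'X\le(1+C\eta)\tau_B\,u^TAX\le(1+C\eta)\tau_B\|b\| .
$$

This proves the theorem. For the remark on the risk, note that throughout the box

$$
\|X\|^2\le e^Br^TATA^Tr\le e^Bb^T(I+ATA^T)^{-1}b\le2\Gamma\|b\|^2/p,
$$

which is $o(1)$ under (A2). ∎

### A.3 The width of the set of reachable models

From now on, $\ell=\log(p/n)$. For $q>0$, the arithmetic–geometric mean inequality gives

$$
W(q):=\min_{\tau>0}\Big\{\tau\sqrt n+\sqrt{\frac{2pq}{3\pi\tau}}\Big\}=\sqrt{3m_\star}\,\Big(\frac q2\Big)^{1/3}\le\sqrt{m_\star(1+q)} . \tag{7}
$$

Let $\Delta=C\sqrt{n\ell^3}$ with $C$ large enough. Note that $\Delta=o(\sqrt{m_\star})$.

**Lemma 3.** *Assume (A1) and (A2). Let $g\in\mathbb R^p$ be a standard Gaussian vector independent of $(A,b)$.*

*(a) W.h.p., for every $x=X(\lambda)$, writing $q=\|x\|^2$,*

$$
g^Tx\le(1+o(1))W(q)+\Delta\sqrt q,\qquad\|x\|_1\le2W(q)+\Delta\sqrt q .
$$

*(b) Let $q$ be deterministic and bounded, with $pq/n\to\infty$. W.h.p. some $x\in\mathcal K$ satisfies $\|x\|^2\le q$ and $g^Tx\ge(1-o(1))W(q)$.*

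*Proof.* We apply Lemma 1 to $\xi_j=(a_j,g_j)\in\mathbb R^{n+1}$. Given orthonormal vectors $(u,0)$ and $e$, put $s_j=a_j^Tu$ and $y_j=\xi_j^Te$. Define

$$
Z(\tau)^2=\sum_j\big(\operatorname{sgn}(s_j)y_j-\tau|s_j|\big)_+^2 ,
$$

and let $Z_\ell(\tau)^2$ be the same sum with each term capped at $\ell^2$. The capped terms are simple functions of $\xi_j$. Hence, uniformly in $u$, $e$ and $\tau>0$,

$$
\Big|Z_\ell(\tau)-\sqrt{p\Lambda(\tau)}\Big|\le\frac\Delta2,\qquad
\Lambda(\tau)=\frac{\sqrt{2/\pi}}\tau\int_0^\infty e^{-c^2/2\tau^2}\,\mathbb E\min\big((y-c)_+^2,\ell^2\big)\,dc, \tag{8}
$$

where $y$ is standard normal. We have $\int_0^\infty\mathbb E(y-c)_+^2\,dc=\frac13\mathbb Ey_+^3=\frac13\sqrt{2/\pi}$. Thus $\Lambda(\tau)\le2/(3\pi\tau)$, and by monotone convergence the ratio of the two sides tends to 1 as $\tau,\ell\to\infty$.

**Part (a).** Take $u$ as in (3) and $e=(0,1)$, so that $y_j=g_j$. By (3) and the Cauchy–Schwarz inequality, for all $\tau>0$,

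$$
g^Tx\le\tau\|b\|+\sqrt q\,Z(\tau).
$$

The difference $Z-Z_\ell$ is at most $\big(\sum_jg_j^2\mathbf 1\{|g_j|>\ell\}\big)^{1/2}$. The expectation of this sum is at most $Cp\ell e^{-\ell^2/2}=o(n)$. So w.h.p. $Z(\tau)\le\sqrt{2p/(3\pi\tau)}+\Delta$. Since $\|b\|=(1+o(1))\sqrt n$, minimizing over $\tau$ proves the first bound.

For the second bound, split the coordinates according to whether $|s_j|\ge1/\tau$. By (3) and Lemma 1,

$$
\|x\|_1\le\tau\|b\|+\sqrt q\,\sqrt{\#\{j:|s_j|<1/\tau\}}\le\tau\|b\|+\sqrt q\,\big(\sqrt{p/\tau}+\Delta\big).
$$

Minimize over $\tau$ and use $(3\pi/2)^{1/3}<2$.

**Part (b).** Let $u$ be the direction of $(I+AA^T)^{-1}b$, so that $s_j$ has the sign of $x_j^0$. By (5), $u^Tb=(1+o(1))\sqrt n$ and $\|x^0\|^2=O(n/p)$.

Let $Q=\{z:\|z\|^2\le q,\ z_js_j\ge0\text{ for all }j\}$. This set is compact and convex, so the minimax theorem gives

$$
\sup\{g^Tz:z\in Q,\ Az=b\}=\inf_{\nu\in\mathbb R^n}\Big\{\nu^Tb+\max_{z\in Q}(g-A^T\nu)^Tz\Big\}, \tag{9}
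$$

with $\sup\emptyset=-\infty$.

Write $\nu=\omega\tau u+\nu^\perp$, where $\nu^\perp\perp u$, $\omega=\sqrt{1+\|\nu^\perp\|^2}$ and $\tau\in\mathbb R$. Take $e=(-\nu^\perp,1)/\omega$. Then $g_j-a_j^T\nu=\omega(y_j-\tau s_j)$. The quantity minimized in (9) is therefore at least $\omega H$, where

$$
H=\tau\,u^Tb-\|b\|+\sqrt q\,Z(\tau).
$$

The hypotheses on $q$ imply

$$
\sqrt n+\Delta\sqrt q=o(W(q)),\qquad W(q)=o(\sqrt{pq}).
$$

Fix $\varepsilon>0$, and then a large constant $\tau_0$. There are two cases.

- If $\tau\ge\tau_0$, then (8) gives $Z(\tau)\ge(1-\varepsilon)\sqrt{2p/(3\pi\tau)}-\Delta$. By (7), $H\ge(1-2\varepsilon)W(q)$.
- If $\tau<\tau_0$, Lemma 1 gives at least $c_0p$ indices with $1<s_j<2$ and $y_j>2\tau_0+1$, where $c_0>0$ depends only on $\tau_0$. Each of them has $y_j-\tau s_j\ge1+(-\tau)_+$. Hence $H\ge(1+(-\tau)_+)(\sqrt{c_0pq}-\|b\|)\ge W(q)$.

Both bounds hold w.h.p. for all $\nu$ at once. Since $\omega\ge1$, the value of (9) is at least $(1-o(1))W(q)$. In particular, its feasible set is nonempty.

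For a maximizer $z$, take $x=(1-\frac1p)z+\frac1px^0\in\mathcal K$. This point has the required properties, because $\|x^0\|^2=o(q)$ and $g^Tx^0=o(1)$. ∎

### A.4 Proofs of Theorems 2 and 3

We use the following comparison (Gordon, 1988; Thrampoulidis et al., 2015, Theorem 3). Let $G\in\mathbb R^{m\times N}$, $\gamma\in\mathbb R^m$ and $\tilde g\in\mathbb R^N$ have independent standard normal entries. For a compact set $\mathcal S\subset\mathbb R^N$, put

$$
\Phi=\inf_{z\in\mathcal S}\|Gz\|,\qquad\varphi=\inf_{z\in\mathcal S}\big(\|\gamma\|\|z\|-\tilde g^Tz\big)_+ .
$$

Then, for every $c$,

$$
\mathbb P(\Phi<c)\le2\,\mathbb P(\varphi\le c), \tag{10}
$$

and if $\mathcal S$ is also convex,

$$
\mathbb P(\Phi>c)\le2\,\mathbb P(\varphi\ge c). \tag{11}
$$

Inequality (10) extends to arbitrary sets by exhausting a countable dense subset. Letting $c\downarrow0$ in (11) gives $\mathbb P(\Phi>0)\le2\,\mathbb P(\varphi>0)$.

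For $x\in\mathbb R^p$, let $\tilde x=(x-\mu,-\sigma)$. With $G=[A'\ \ \epsilon']$ we have $A'x-b'=G\tilde x$, and $\|\tilde x\|^2$ is the risk of $x$. We apply (10) and (11) conditionally on the training set. They compare the square root of the hold-out loss with the positive part of

$$
\Psi(x)=m^{-1/2}\big(\|\gamma\|\|\tilde x\|-g^Tx-g_0\big).
$$

Here $g$ consists of the first $p$ entries of $\tilde g$, the variable $g_0=-\tilde g^T(\mu,\sigma)$ is standard normal, and $\|\gamma\|=\sqrt m+O(1)$.

*Proof of Theorem 2.* For $x=X(\lambda)$ with $\|x\|^2=q$, we have $\|\tilde x\|^2=1+q-2\mu^Tx$. By (A3) and Lemma 3(a),

$$
\Big|\|\tilde x\|-\sqrt{1+q}\Big|\le2|\mu^Tx|\le2\|\mu\|_\infty\|x\|_1=o(m^{-1/2})\big(W(q)+\Delta\sqrt q\big). \tag{12}
$$

This applies in particular to the points of $\mathcal K$, all of which have the form $X(\lambda)$.

**Part (i).** Take the point given by Lemma 3(b) with $q=2$. By (7) and (12), w.h.p.

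$$
\sqrt m\,\Psi(x)\le\sqrt{3m}-\sqrt{3m_\star}+o(\sqrt{m_\star})<0 .
$$

By (11), the minimum hold-out loss over $\mathcal K$ is zero w.h.p.

**Part (ii).** The function $\rho^4/(1+\rho)^3$ is increasing and equals $16/27$ at $\rho=2$. So (4) has a unique positive root, which stays bounded away from 2 and has order $(p/n)^{1/2}(m/n)^{-3/4}$. The range of $m$ then implies

$$
p\rho/n\to\infty,\qquad\Delta^2/m=o(\rho),\qquad m^{-1/2}=o(\rho). \tag{13}
$$

Write $\|x\|^2=\rho\theta$ and define

$$
U(\theta)=\frac{\sqrt{1+\rho\theta}-1}\rho=\frac\theta{1+\sqrt{1+\rho\theta}},\qquad
V(\theta)=\frac{W(\rho\theta)}{\rho\sqrt m}=\frac{3\,\theta^{1/3}}{2\sqrt{1+\rho}} .
$$

The last equality is equivalent to (4). Since $\rho\le2$, we have $V(\theta)+\sqrt\theta\le C(1+U(\theta))$. Combining Lemma 3(a), (12) and (13) gives, uniformly over $x=X(\lambda)$,

$$
|\mu^Tx|=o(\rho)(1+U(\theta)),\qquad
\Psi(x)\ge1+\rho\big(U(\theta)-V(\theta)\big)-o(\rho)(1+U(\theta)). \tag{14}
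$$

The derivative of $U-V$ has the sign of $(1+\rho)\theta^{4/3}-(1+\rho\theta)$. Hence $\theta=1$ is the unique minimizer of $U-V$, and we put

$$
J=1+\rho\big(U(1)-V(1)\big)=\frac{2-\rho}{2\sqrt{1+\rho}} .
$$

The final expressions for $U$ and $V$ are jointly continuous in $\theta\ge0$ and $\rho\in[0,2]$. As $\theta\to\infty$, we have $U\to\infty$ and $V/U\to0$, uniformly in $\rho$. So for each $\varepsilon>0$ there is $\delta>0$, independent of $\rho$, such that

$$
U(\theta)-V(\theta)\ge U(1)-V(1)+\delta(1+U(\theta))\qquad\text{whenever }|\theta-1|\ge\varepsilon .
$$

Now apply (10) and (14), first to all reachable models and then to those with $|\theta-1|\ge\varepsilon$. The first application gives $\inf\sqrt f\ge J-o(\rho)$. The second gives, w.h.p.,

$$
\sqrt{f(\lambda)}\ge J+\delta\rho/2\qquad\text{whenever }\big|\|X(\lambda)\|^2/\rho-1\big|\ge\varepsilon . \tag{15}
$$

In the other direction, Lemma 3(b) with $q=\rho$ gives a point of $\mathcal K$ with $\Psi\le J+o(\rho)$. By (11), $\sqrt{f(\hat\lambda)}\le J+o(\rho)$. This proves the formula for $\inf f$ and the claim about Algorithm 1.

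Since $J$ is bounded away from zero, (15) forces $\|X(\lambda)\|^2=\rho+o(\rho)$ whenever $f(\lambda)\le\inf f+o(\rho)$. By (14) and $U(\theta)\le\theta/2$,

$$
R(\lambda)=1+\rho\theta+o(\rho)(1+\theta)
$$

uniformly in $\lambda$. This gives the risk of near-minimizers, and also $\inf R\ge1-o(\rho)$. Letting all penalties tend to infinity shows that $\inf R\le1$. ∎

*Proof of Theorem 3.* Take the point given by Lemma 3(b) with $q=4$. It satisfies $\|\tilde x\|\le1+\|x\|\le3$. If $m\le m_\star/2$, then w.h.p.

$$
\sqrt m\,\Psi(x)\le\big(3/\sqrt2-2^{1/3}\sqrt3+o(1)\big)\sqrt{m_\star}<0,
$$

and (11) proves the first claim.

For any $x=X(\lambda)$ with $\|x\|^2=q$, we have $\|\tilde x\|^2\ge1+q-2\|\mu\|\sqrt q\ge(1-\|\mu\|)(1+q)$. Lemma 3(a) and (7) then give

$$
\frac{g^Tx+g_0}{\|\tilde x\|}\le(1+o(1))\sqrt{\frac{m_\star}{1-\|\mu\|}} .
$$

Applying (10) to the set of vectors $\tilde x/\|\tilde x\|$ proves the second claim. ∎

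### A.5 Proof of Theorem 4

Multiplying each row by its label, we may assume that all labels equal 1. We use Wendel's (1962) formula in the following form. Consider $N$ random linear forms on a space of dimension $k$, almost surely in general position, and suppose that all $2^N$ strict sign patterns are equally likely to be realized. Then each pattern is realized with probability

$$
\mathbb P\big(\mathrm{Bin}(N-1,\tfrac12)\le k-1\big).
$$

**The case $\beta<1$.** Let $E=\{x:Ax\in\mathbb R\mathbf 1\}$. This is a uniformly distributed subspace of dimension $p-n+1$, independent of $A^T\mathbf 1$ and of $A'$. Condition on $A^T\mathbf 1$, and apply the formula on $E$ to the $p$ coordinates and the $m$ rows of $A'$. With probability

$$
\mathbb P\big(\mathrm{Bin}(p+m-1,\tfrac12)\le p-n\big)\to1,
$$

there is $x\in E$ with $A'x>0$ and $x_j\,a_j^T\mathbf 1>0$ for all $j$.

Write $Ax=c\mathbf 1$. For each $t>0$, the point $tx$ solves the training problem with the positive penalties

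$$
e^{\lambda_j}=-\frac{\psi'(tc)\,a_j^T\mathbf 1}{2t\,x_j}.
$$

Its hold-out loss tends to zero as $t\to\infty$.

**The case $\beta>1$.** The optimality conditions give $X_j=e^{-\lambda_j}a_j^Tu$ for some $u\in\mathbb R^n$. The hyperplanes $a_j^\perp$ cut $\mathbb R^n$ into at most $2\sum_{i<n}\binom{p-1}i=e^{o(p)}$ regions. Hence every $X(\lambda)$ lies in one of $e^{o(p)}$ closed orthants, which are determined by $A$ alone.

Suppose that $f(\lambda)<\delta\log2$. Then at least $m'=\lceil(1-\delta)m\rceil$ entries of $A'X$ are positive. They remain positive at some point in the interior of the orthant. A union bound over orthants and sets of rows bounds the probability that such a $\lambda$ exists by

$$
e^{o(p)}\binom m{m'}\,\mathbb P\big(\mathrm{Bin}(p+m'-1,\tfrac12)\le p-1\big).
$$

By Hoeffding's inequality, the last factor is at most $e^{-c_1p}$, with $c_1=c_1(\beta)>0$ independent of $\delta$ once $\delta$ is small. For a sufficiently small fixed $\delta>0$, the binomial coefficient is at most $e^{c_1p/2}$. The bound then tends to zero, which proves the claim with $c(\beta)=\delta\log2$. ∎
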